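# Globally Optimal Self-Organising Networks for Multiple Sensors: Exact Modules and Monocular/Binocular Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper finds global minimisers of Luttrell's objective function $D_1+D_2$ for a network of $M$ nodes that encodes data from several sensors in $n\ge2$ firing events. No restriction is placed on the form of the encoder.

Suppose that $s$ independent, zero mean sensors each take $K$ equiprobable values of unit norm, and that these values are sufficiently high dimensional and well separated. If $r$ divides $s$ and $M=(s/r)K^r$, then the minimisers are exactly the networks that split the sensors into disjoint groups of $r$ and give each group its own joint encoder.

For 2 unit norm sensors with an arbitrary joint distribution, a spectral lower bound on $D_1+D_2$ is proved. Any network that comes close to this bound is close to a mixture of purely monocular and purely binocular nodes. When the sensors take $K_1$ and $K_2$ orthonormal values, such a mixture reaches the bound using at most $K_1+K_2$ extra nodes.

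## 1 Theory

### 1.1 Neural Network Model

The model is the multiple firing network of [1]. The input $\mathbf x=(\mathbf x_1,\dots,\mathbf x_s)$ has one finite dimensional subvector for each of $s$ sensors, and $\|\mathbf x_i\|=1$ throughout. The average over inputs is written $\langle\cdots\rangle$.

A *network* consists of $M$ reference vectors $\mathbf x'(y)$ and an arbitrary posterior probability $p_y=\Pr(y|\mathbf x)$. In response to $\mathbf x$, $n$ firing events are drawn independently from $\Pr(y|\mathbf x)$, and their reference vectors are averaged to reconstruct $\mathbf x$. The mean squared error is

$$
f(\mathbf x)=\frac1n\sum_y p_y\|\mathbf x-\mathbf x'(y)\|^2+\frac{n-1}{n}\Big\|\mathbf x-\sum_y p_y\,\mathbf x'(y)\Big\|^2 ,\tag{1}
$$

and the objective function is $F\equiv D_1+D_2=2\langle f\rangle$. It is invariant under rotations of input space, so it does not tell the network which directions belong to which sensor.

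### 1.2 The Attachment Problem

The central proposal of [1] is that minimising $F$ makes different nodes attach themselves to different sensors. This was offered as an explanation of ocular dominance, and later as a way of splitting a high dimensional input into blocks automatically [3].

The analytic evidence in [1] is a comparison of 3 trial solutions for a pair of circles. The nodes are all attached to one sensor (type 1), all attached to both (type 2), or divided between the two (type 3). In [2] the joint and factorial solutions were each optimised within their own class, and the joint one was better for $M\gtrsim12$. These comparisons do not decide whether a segregated network is ever the best of *all* networks. Nor do they say what happens with more sensors, or with dependent sensors.

Related questions have been studied for other objective functions. Whittington et al. [4] and Dorrell et al. [5] give conditions under which each optimal neuron depends on a single source, for non-negative *affine* encoders with an energy penalty. For sparse coding there are results on local optima [6, 7] and on the recovery of a planted dictionary [8]. Nodes that combine independent features have been observed numerically in sparse autoencoders [9].

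The results below allow arbitrary nonlinear encoders. The modules that they produce for $r\ge2$ are not planted, because the data favours no grouping of the sensors over any other.

### 1.3 Modular Networks

For $S\subseteq\{1,\dots,s\}$, let $\mathbf x_S$ denote $\mathbf x$ with the subvectors outside $S$ set to zero. For $1\le r\le s$ define

$$
a=\frac rs,\qquad \beta=\frac{n}{1+(n-1)a},\qquad F_r=2(s-r\beta)=\frac{2s(s-r)}{s+(n-1)r}.\tag{2}
$$

Suppose that each sensor takes finitely many values, and let $\Pi$ be a partition of the sensors into blocks of size $r$. The *modular network* of $\Pi$ has one node for each block $S\in\Pi$ and each possible value $\xi$ of $\mathbf x_S$. This node has reference vector $\beta\xi$. It fires with probability $a$ if $\mathbf x_S=\xi$, and is otherwise silent.

A modular network has $F=F_r$ (see appendix A). For $s=2$, the cases $r=1$ and $r=2$ are the type 3 and type 2 solutions, and the type 3 gain $\beta=2n/(n+1)$ is the one derived in [1].

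## 2 Solvable Analytic Models

Throughout, $C$ denotes a positive constant that depends only on $s$, whose value may change from line to line.

### 2.1 Independent Sensors

Make the following assumptions.

1. The sensors are independent and have zero mean.
2. Each sensor is uniformly distributed on $K$ values. Any two of its values are at least $\delta$ apart, where $0<\delta\le1$.

Let $\lambda$ be the largest eigenvalue of any of the covariance matrices $\langle\mathbf x_i\mathbf x_i^T\rangle$, so that $1/\lambda$ is an effective dimension of the sensors.

**Theorem 1.** *For every $s\ge2$ there is an $\varepsilon>0$ with the following property. Let assumptions 1 and 2 hold, let $r<s$ divide $s$, and suppose that*

$$
n\ge2,\qquad M=\frac sr\,K^r,\qquad K^r\lambda^{r+1}\le\varepsilon\,\delta^2 .\tag{3}
$$

*Then the minimum of $F$ over all networks with $M$ nodes is $F_r$. Up to relabelling of the nodes, the minimisers are exactly the modular networks with blocks of size $r$. Moreover, for every network with $M$ nodes there is a partition $\Pi$ into blocks of size $r$ such that*

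$$
\sum_{S\in\Pi}\Big\langle\min\Big(\delta^2,\ \min_y\|\mathbf x'(y)/\beta-\mathbf x_S\|^2\Big)\Big\rangle\le C\,n\,(F-F_r).\tag{4}
$$

The proof is in appendices A–C. The omitted case $r=s$ is immediate, because $F=0$ holds only when every input has its own node.

As an example, let each sensor take its values at the vertices of a regular simplex. Then $\lambda=1/(K-1)$ and $\delta=1$, so the last condition in (3) holds for every $r$ once $K$ is large.

- With 2 sensors and $2K$ nodes, the type 3 solution is the unique global minimiser.
- With 6 sensors and $6K$ nodes, the unique minimiser encodes each sensor separately.
- With 6 sensors and $3K^2$ nodes, there are exactly 15 minimisers, one for each way of pairing the sensors.
- With 6 sensors and $2K^3$ nodes, there are exactly 10 minimisers, one for each way of forming 2 triples.

In the last 2 cases every optimal network breaks the symmetry between the sensors.

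The minimisers can be built from the threshold units of [1]. Give node $\xi$ activity 1 when $\mathbf x\cdot\xi>r-\delta^2/4$, give it activity 0 otherwise, and normalise.

The condition $n\ge2$ is necessary. When $n=1$, a single module of $K^r$ nodes already achieves $F_r=2(s-r)$, and one further node placed at an input vector does strictly better.

### 2.2 Sensors that Lie on Loops

The sensors in [1] lie on loops of constant norm and constant speed. A natural family of such loops consists of the translates of a pulse with $L$ harmonics,

$$
\mathbf x_i(\theta_i)=L^{-1/2}\,(\cos k\theta_i,\ \sin k\theta_i)_{k=1,\dots,L}.\tag{5}
$$

The circle is the case $L=1$. For this family, condition (3) is sharp up to a factor that depends only on $n$ and $s$.

**Proposition 1.** *Let the phases be independent and uniform on $K>2L$ equally spaced values. Let $n\ge2$, let $r<s$ divide $s$, and let $M=(s/r)K^r$. If $K^{r+2}\le\varepsilon L^{r+3}$, then the minimisers are exactly the modular networks with blocks of size $r$. If $K^{r+2}\ge Cn^2L^{r+3}$, then none of these networks is a minimiser.*

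The proof is in appendix D. For fixed $n$, the $r=1$ network thus remains exactly optimal until the number of nodes reaches order $L^{4/3}$, which is well beyond the dimension of the input.

### 2.3 Two Dependent Sensors

Now take $s=2$ and $\beta=2n/(n+1)$, and drop assumptions 1 and 2. The unit vectors $\mathbf x_1,\mathbf x_2$ may have any joint distribution, discrete or continuous.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\langle(\mathbf x_1\otimes\mathbf x_2)(\mathbf x_1\otimes\mathbf x_2)^T\rangle$, which sum to 1. Define

$$
\tau(M)=\sum_{k>M}\mu_k .
$$

**Theorem 2.** *Let $s=2$ and $n\ge2$.*

*(a) Every network with $M$ nodes satisfies $F\ge\frac{4}{n+1}\,\tau(M)$.*

*(b) Given such a network, write $F=\frac4{n+1}(\tau(M)+\gamma)$. There is a set $B$ of inputs with $|\Pr(\mathbf x\notin B)-\tau(M)|\le8\gamma$ such that*

$$
\Big\langle 1_{\mathbf x\in B}\sum_yp_y\|\mathbf x'(y)-\mathbf x\|^2+1_{\mathbf x\notin B}\sum_yp_y\min_{i=1,2}\|\mathbf x'(y)-\beta\,\mathbf x_{\{i\}}\|^2\Big\rangle\le C\gamma .\tag{6}
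$$

*(c) Suppose that sensor $i$ takes $K_i$ orthonormal values. Then $\tau(M)$ is the probability that the input is not one of the $M$ most probable pairs, and for $M\ge K_1+K_2$*

$$
\frac4{n+1}\,\tau(M)\ \le\ \inf F\ \le\ \frac4{n+1}\,\tau(M-K_1-K_2).\tag{7}
$$

The proof is in appendix E. The upper bound in (7) is achieved by a *hybrid network*. It has a type 3 encoder with $K_1+K_2$ nodes, and it devotes each remaining node to one of the most probable pairs.

Part (b) says that this division of labour is forced when $\gamma$ is small. Inputs in $B$ fire binocular nodes, the other inputs fire monocular nodes, and nodes of intermediate ocularity account for little of the firing.

### 2.4 The Transition from Type 3 to Type 2

Consider a stereo pair with orthonormal values. A target appears at one of $K$ equiprobable positions on a ring in the first sensor. In the second sensor it is displaced by one of $J\le K$ equiprobable disparities, chosen independently of its position. The case $J=K$ gives independent sensors.

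For $2K\le M\le KJ$, every network that is at least as good as the hybrid network has $\gamma\le2/J$. Hence

$$
F=\frac4{n+1}\Big(1-\frac M{KJ}+O(1/J)\Big),\qquad \Pr(\mathbf x\in B)=\frac M{KJ}+O(1/J),
$$

uniformly in $n\ge2$. For large $J$ the optimum therefore passes from type 3 to type 2 through mixtures, with a binocular share that is linear in $M$.

Independence is not needed for monocular attachment in this model. If $J\to\infty$ with $\log J=o(\log K)$, then the sensors share almost all of their entropy. Nevertheless, almost all of the firing is monocular when $2K\le M=o(KJ)$.

A few joint nodes were seen to contaminate a factorial code in the simulations of correlated objects in [3]. In the present model, such mixtures are what the objective function requires.

### 2.5 Various Extensions

#### 2.5.1 Unequal Probabilities

For $r=1$, the sensors in theorem 1 may have different numbers $K_i$ of values, with arbitrary probabilities that are all at least $P_{\min}>0$. Keep the other assumptions. If $n\ge2$, $M=\sum_iK_i$ and $\lambda^2\le\varepsilon\delta^2P_{\min}$, then the $r=1$ modular network is the unique minimiser (see appendix C.5).

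#### 2.5.2 Continuous Loops

Take 2 loops of the form (5), with independent phases that are uniform on $[0,2\pi)$. Then $\tau(M)=1-M/(4L^2)$ for $M\le4L^2$.

A type 3 network that rounds each phase to $\lfloor M/2\rfloor$ equally spaced levels has

$$
\gamma\le\frac{M}{4L^2}+n\Big(\frac{\pi L}{\lfloor M/2\rfloor}\Big)^2\tag{8}
$$

(see appendix D). Fix $n\ge2$, and let $M/L\to\infty$ and $M/L^2\to0$. Then type 3 is asymptotically optimal. Every network that does at least as well has $\Pr(\mathbf x\in B)\to0$, and is asymptotically monocular in the sense of (6).

#### 2.5.3 Scope

The lower bounds hold for all encoders, so they include the scalable posterior probability and the leakage of [1]. The networks that achieve the upper bounds use neither. No claim is made about the arrangement of nodes into stripes, or about the convergence of gradient descent. The constant $\varepsilon$ supplied by the proof is very small and has not been optimised.

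## Appendix A: Expansion of $D_1+D_2$ About $F_r$

Put $\mathbf w_y=\mathbf x'(y)/\beta$ and $\bar{\mathbf w}=\sum_yp_y\mathbf w_y$, and define

$$
h(\mathbf x,\mathbf w)=\|\mathbf x-\mathbf w\|^2-(s-r),\qquad
\Delta(\mathbf x)=\sum_yp_y\,h(\mathbf x,\mathbf w_y)+(n-1)\|\bar{\mathbf w}-a\mathbf x\|^2 .
$$

Let $R=\sum_yp_y\|\mathbf w_y\|^2+(n-1)\|\bar{\mathbf w}\|^2$. Expanding the squares, and using $\|\mathbf x\|^2=s$ and $a^2s=ar$, gives

$$
f=s-2\beta\,\mathbf x\cdot\bar{\mathbf w}+\frac{\beta^2}nR,\qquad \Delta=R+\frac n\beta\,(r-2\,\mathbf x\cdot\bar{\mathbf w}).
$$

Hence, for every input,

$$
f=\frac{F_r}2+\frac{\beta^2}n\,\Delta .\tag{9}
$$

In a modular network every firing node has $h=0$, and $\bar{\mathbf w}=a\mathbf x$. Thus $\Delta=0$ and $F=F_r$.

Define also

$$
d(\mathbf x,\mathbf w)=\min_{|S|=r}\|\mathbf w-\mathbf x_S\|,\qquad d_y=d(\mathbf x,\mathbf w_y),\qquad A(\mathbf x)=\sum_yp_yd_y^2+\|\bar{\mathbf w}-a\mathbf x\|^2 .
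$$

For $n\ge2$ it follows that

$$
\Delta\ge\frac A2+\sum_yp_y\Big(h(\mathbf x,\mathbf w_y)-\frac{d_y^2}2\Big).\tag{10}
$$

## Appendix B: Bound for a Single Node

A node can make a negative contribution to (10) only by being correlated with $r+1$ sensors at once. To make this precise, let $r<s$, and write the subvectors of $\mathbf w$ as $l_i\mathbf u_i$, with $l_i\ge0$ and $\|\mathbf u_i\|=1$. Put $\rho_i=\mathbf u_i\cdot\mathbf x_i$ and

$$
g(\mathbf x,\mathbf w)=\sum_{|T|=r+1}\ \prod_{i\in T}\rho_i^2 .
$$

Let $b(\mathbf w)$ be the $(r+1)$th largest of the $l_i$. Then $b(\mathbf w)\le\|\mathbf w-\xi\|$ for every $\xi$ that has at most $r$ non-zero subvectors. In particular $b\le d$.

**Lemma 1.** *For every input $\mathbf x$ and every vector $\mathbf w$,*

$$
h-\frac{d^2}2\ \ge\ -C\,g\,\frac{b^2}{d^2}\ \ge\ -C\,g ,
$$

*where $b^2/d^2$ is read as 0 if $d=0$.*

*Proof.* If $d=0$ then $h=0$, so assume $d>0$. Put $\alpha_i=l_i\rho_i$. Since $\|\mathbf w-\mathbf x_S\|^2=\|\mathbf w\|^2+r-2\sum_{i\in S}\alpha_i$, a minimising set $S$ indexes the $r$ largest $\alpha_i$, and

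$$
h=d^2-2\sum_{i\notin S}\alpha_i .
$$

Choose $j\notin S$ with $\alpha_j$ largest. If $\alpha_j\le d^2/(4s)$ then $h\ge d^2/2$, as required.

Suppose instead that $\alpha_j>d^2/(4s)$. Since $\alpha_j\le l_j\le d$, it follows that $l_j\le d<4s$, and that $l_i\le1+d\le5s$ for all $i$.

For $i\in S$, both $\alpha_i\ge1-d$ and $\alpha_i\ge\alpha_j>d^2/(4s)$ hold. Considering $d\le\frac12$ and $d>\frac12$ separately gives $\alpha_i\ge1/(16s)$. Therefore

$$
\rho_i\ge\frac1{80s^2},\qquad l_i\ge\frac1{16s}\ge\frac{l_j}{64s^2}\qquad(i\in S).
$$

The first inequality gives $\rho_j^2\le Cg$, by taking $T=S\cup\{j\}$. The second gives $l_j\le64s^2b$. Finally,

$$
h-\frac{d^2}2\ \ge\ \frac{d^2}2-2s\alpha_j\ \ge\ -\frac{2s^2\rho_j^2l_j^2}{d^2}\ \ge\ -C\,g\,\frac{b^2}{d^2}.\qquad\square
$$

For independent sensors and any fixed $\mathbf w$,

$$
\langle g(\mathbf x,\mathbf w)\rangle\le2^s\lambda^{r+1}.\tag{11}
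$$

## Appendix C: Global Optimality of Modular Networks

Take an arbitrary network with $M=(s/r)K^r$ nodes, and put $\eta=\langle A\rangle/\delta^2$. Sections C.1–C.3 show that $\langle A\rangle$ controls the distance from this network to a modular one. Section C.4 then bounds the negative terms in (10) by a small multiple of $\langle A\rangle$.

### C.1 Every Sensor Must Be Covered

For a given input, let $S_y$ be a set that attains $d_y$, and put $q_i=\sum_{y:\,i\in S_y}p_y$. Subvector $i$ of $\bar{\mathbf w}-a\mathbf x$ differs from $(q_i-a)\mathbf x_i$ by a vector of norm at most $\sum_yp_yd_y$. Therefore

$$
(q_i-a)^2\le\Big(\|\bar{\mathbf w}-a\mathbf x\|+\sum_yp_yd_y\Big)^2\le2A.\tag{12}
$$

For any sensor $i$ and any $0\le t\le1$, this implies

$$
d_y\ge t\ \text{ for all } y\text{ with } i\in S_y\quad\Longrightarrow\quad A\ge\frac{t^2}{8s^2}.\tag{13}
$$

Indeed, if $q_i\ge a/2$ then $A\ge at^2/2$, and otherwise (12) gives $A\ge a^2/8$.

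Call any possible value of any $\mathbf x_S$ with $|S|=r$ a *pattern*. Distinct patterns are at least $\delta$ apart. Let $\nu(\xi)$ be the number of nodes with $\|\mathbf w_y-\xi\|<\delta/2$, so that $\sum_\xi\nu(\xi)\le M$. Define

$$
N_i(\mathbf x)=\sum_{S\ni i,\ |S|=r}\nu(\mathbf x_S).
$$

If $N_i=0$ then (13) applies with $t=\delta/2$. By Markov's inequality,

$$
\Pr(N_i=0)\le C\eta .\tag{14}
$$

### C.2 A Single Partition Emerges

Each pattern has probability $K^{-r}$, so

$$
\sum_i\langle N_i\rangle=rK^{-r}\sum_\xi\nu(\xi)\le s .
$$

For a non-negative integer $N$, $|N-1|=N-1+2\cdot1_{N=0}$. Together with (14), this gives $\sum_i\langle|N_i-1|\rangle\le C\eta$.

Call an input *regular* if $N_i=1$ for all $i$. An input fails to be regular with probability at most $C\eta$. For a regular input, the sets $S$ with $\nu(\mathbf x_S)=1$ form a partition $\Pi(\mathbf x)$, and all other sets of size $r$ have $\nu(\mathbf x_S)=0$.

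Suppose that 2 regular inputs $\mathbf x$ and $\tilde{\mathbf x}$ differ only in sensor $j$. Every block of $\Pi(\mathbf x)$ that does not contain $j$ is also a block of $\Pi(\tilde{\mathbf x})$. The remaining $r$ sensors must form the last block of $\Pi(\tilde{\mathbf x})$, so $\Pi(\mathbf x)=\Pi(\tilde{\mathbf x})$.

Now use the standard device of resampling one coordinate at a time. Draw $\mathbf x$ and $\tilde{\mathbf x}$ independently, and turn one into the other by replacing the sensors in succession. Each of the $s+1$ inputs in this chain has the original distribution, so all of them are regular with probability at least $1-C\eta$.

Let $P_\Pi$ be the probability that $\mathbf x$ is regular with partition $\Pi$. It follows that

$$
\max_\Pi P_\Pi\ \ge\ \sum_\Pi P_\Pi^2\ \ge\ 1-C\eta .
$$

Fix a maximising $\Pi$, and let $\Omega$ be the event that $\mathbf x$ is regular with partition $\Pi$. Then

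$$
\Pr(\Omega^c)\le C\eta .\tag{15}
$$

### C.3 Distance from the Modular Network

Exactly $M$ patterns belong to the blocks of $\Pi$. If such a pattern has $\nu(\xi)=1$, call the corresponding node $y$ its *owner*, and put $\mathbf e_\xi=\mathbf w_y-\xi$. Otherwise put $\mathbf e_\xi=0$. Nodes that are not owners are called *spare*.

The number of spare nodes equals the number of patterns of $\Pi$ that have no owner. Thus

$$
\#\{\text{spare nodes}\}=K^r\sum_{S\in\Pi}\Pr(\nu(\mathbf x_S)\ne1)\le CK^r\eta .\tag{16}
$$

For $S\in\Pi$, write $\mathbf e_S=\mathbf e_{\mathbf x_S}$. Let $p_S(\mathbf x)$ be the firing probability of the owner of $\mathbf x_S$, or 0 if there is no owner.

Take $i\in S\in\Pi$ and $\mathbf x\in\Omega$. The owner of $\mathbf x_S$ has $S_y=S$ and $d_y=\|\mathbf e_S\|<\delta/2$. Since $N_i=1$, every other node with $i\in S_y$ has $d_y\ge\delta/2$. This has 2 consequences on $\Omega$.

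1. By (13), $\|\mathbf e_S\|^2\le8s^2A$.
2. $0\le q_i-p_S\le\min(1,4A/\delta^2)$, so by (12), $(p_S-a)^2\le12A/\delta^2$.

Outside $\Omega$ use $\|\mathbf e_S\|\le\delta$ and $|p_S-a|\le1$. With (15), this gives

$$
\langle\|\mathbf e_S\|^2\rangle\le C\langle A\rangle,\qquad\sum_\xi\|\mathbf e_\xi\|^2\le CK^r\langle A\rangle,\qquad\langle(p_S-a)^2\rangle\le C\eta .\tag{17}
$$

### C.4 The Possible Gains

For each input, divide the sum in (10) into 3 parts.

*Spare nodes.* By lemma 1, (11) and (16), their average contribution is at least $-CK^r\lambda^{r+1}\eta$.

*Owners of patterns that are absent from the input.* The owner of such a pattern $\xi$ has $d_y>\delta/2$ and $b(\mathbf w_y)\le\|\mathbf e_\xi\|$. By lemma 1 it contributes at least $-Cg(\mathbf x,\mathbf w_y)\|\mathbf e_\xi\|^2/\delta^2$. By (11) and (17), the average contribution of all these nodes is at least $-CK^r\lambda^{r+1}\eta$.

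*Owners of the patterns $\mathbf x_S$, $S\in\Pi$.* Such a node has

$$
h=d_y^2-2\ell_S,\qquad \ell_S\equiv\mathbf e_S\cdot(\mathbf x-\mathbf x_S),
$$

so it contributes at least $-2p_S\ell_S$. The vector $\mathbf e_S$ depends only on $\mathbf x_S$. The vector $\mathbf x-\mathbf x_S$ is independent of $\mathbf x_S$, with zero mean and covariance at most $\lambda I$. Hence $\langle\ell_S\rangle=0$ and $\langle\ell_S^2\rangle\le\lambda\langle\|\mathbf e_S\|^2\rangle$. By (17) and the Cauchy–Schwarz inequality,

$$
|\langle p_S\ell_S\rangle|=|\langle(p_S-a)\ell_S\rangle|\le C\,\frac{\sqrt\lambda}\delta\,\langle A\rangle .
$$

Combining the 3 parts gives

$$
\langle\Delta\rangle\ge\Big(\frac12-C\,\frac{K^r\lambda^{r+1}}{\delta^2}-C\,\frac{\sqrt\lambda}\delta\Big)\langle A\rangle .\tag{18}
$$

If $\mathbf u$ is a value of sensor $i$, then $\lambda\ge\langle(\mathbf u\cdot\mathbf x_i)^2\rangle\ge\Pr(\mathbf x_i=\mathbf u)=1/K$. So (3) also implies $\lambda\le\varepsilon\delta^2$. For sufficiently small $\varepsilon$, the bracket in (18) is at least $\frac14$. By (9) and $\beta\ge1$,

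$$
F-F_r\ge\frac{\langle A\rangle}{2n}.\tag{19}
$$

Thus $F\ge F_r$, and the modular networks attain this value.

If $F=F_r$ then $\langle A\rangle=0$. By (16) and (17), every pattern of $\Pi$ has an owner, every $\mathbf e_\xi$ vanishes, and $p_S=a$ for every input. The network is therefore the modular network of $\Pi$.

Finally, each term on the left of (4) is at most $\langle\|\mathbf e_S\|^2\rangle+\delta^2\Pr(\Omega^c)\le C\langle A\rangle$. So (4) follows from (19), which completes the proof of theorem 1. $\square$

### C.5 Unequal Probabilities

In the setting of section 2.5.1, $\Pi$ is the partition into single sensors, and $M$ is the total number of patterns. Section C.1 is unchanged.

By (14), at most $C\eta/P_{\min}$ patterns have $\nu=0$. Since $\sum\nu\le M$, no more patterns have $\nu\ge2$ than have $\nu=0$. Hence there are at most $C\eta/P_{\min}$ spare nodes. Every pattern has probability at most $\lambda$, so $P_{\min}\le\lambda$ and $\Pr(\Omega^c)\le C\lambda\eta/P_{\min}$.

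For $S=\{i\}$, the existence of an owner of $\mathbf x_S$ already implies $N_i=1$. So $\|\mathbf e_S\|^2\le8s^2A$ holds for every input, and (17) becomes

$$
\langle\|\mathbf e_S\|^2\rangle\le C\langle A\rangle,\qquad\sum_\xi\|\mathbf e_\xi\|^2\le\frac{C\langle A\rangle}{P_{\min}},\qquad\langle(p_S-a)^2\rangle\le\frac{C\lambda\eta}{P_{\min}} .
$$

Section C.4 now gives $\langle\Delta\rangle\ge(\frac12-C\varepsilon-C\sqrt\varepsilon)\langle A\rangle$, and the conclusion follows as before.

## Appendix D: Calculations for Loops

### D.1 Optimality in Proposition 1

Since $K>2L$, the average of $e^{ik\theta}$ vanishes for $1\le|k|\le2L$. Each sensor therefore has zero mean, and $\lambda=1/(2L)$.

Two phases separated by $\psi\in[2\pi/K,\pi]$ give values whose squared distance is

$$
\frac4L\sum_{k=1}^L\sin^2\frac{k\psi}2=2-\frac2L\sum_{k=1}^L\cos k\psi .
$$

If $\psi\le\pi/L$, then $\sin(k\psi/2)\ge k\psi/\pi$ shows that this is at least $\frac{16}3(L/K)^2$. If $\psi>\pi/L$, then $\sum_k\cos k\psi\le1/(2\sin(\psi/2))\le L/2$ shows that it is at least 1.

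So $\delta=L/K$ is admissible, and $K^{r+2}\le\varepsilon L^{r+3}$ implies (3).

### D.2 Non-Optimality in Proposition 1

The loop (5) has speed at most $L$. Start from a modular network, for which $\Delta=0$, and move one node as follows.

Choose a block $S$ and a value $\xi$ of $\mathbf x_S$. Let $\xi'$ be obtained from $\xi$ by advancing one phase by $2\pi/K$. Transfer the firing probability of node $\xi$ to node $\xi'$. On the event $\mathbf x_S=\xi$, which has probability $K^{-r}$,

$$
\Delta=(a+(n-1)a^2)\|\xi-\xi'\|^2\le n\,(2\pi L/K)^2 .
$$

Let $T$ consist of $S$ and one further sensor. Place the freed node at $\mathbf w=\zeta$, where $\zeta$ is a value of $\mathbf x_T$ with $\|\zeta_S-\xi\|>\frac12$. Such a value exists because $\langle\|\mathbf x_S-\xi\|^2\rangle=2r$.

The event $\|\mathbf x_T-\zeta\|\le\frac12$ is disjoint from $\mathbf x_S=\xi$. It occurs whenever each of the $r+1$ phases is within $1/(2sL)$ of the corresponding phase of $\zeta$, so its probability is at least $(4\pi sL)^{-r-1}$.

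On this event, fire the new node with probability $t=1/(16ns)$, and multiply the other probabilities by $1-t$. Since $h(\mathbf x,\zeta)\le-\frac34$ and $\|\zeta-a\mathbf x\|^2\le4s$,

$$
\Delta\le-\frac{3t}4+4nst^2=-\frac t2 .
$$

Altogether,

$$
\langle\Delta\rangle\le\frac{4\pi^2nL^2}{K^{r+2}}-\frac1{32ns\,(4\pi sL)^{r+1}},
$$

which is negative when $K^{r+2}\ge Cn^2L^{r+3}$. $\square$

### D.3 Derivation of Equation (8)

Let $\tilde{\mathbf x}$ be the rounded input, so that $\|\mathbf x-\tilde{\mathbf x}\|^2\le2(\pi L/\lfloor M/2\rfloor)^2$. Fire the nodes $\mathbf w=\tilde{\mathbf x}_{\{1\}}$ and $\mathbf w=\tilde{\mathbf x}_{\{2\}}$ with probability $\frac12$ each. Then $\Delta=\frac{n+1}4\|\mathbf x-\tilde{\mathbf x}\|^2$. By (9), $\frac{n+1}2f=1+\frac n2\|\mathbf x-\tilde{\mathbf x}\|^2$, which gives (8).

## Appendix E: Lower Bound for Two Dependent Sensors

The proof bounds the firing noise by means of a quadratic form that vanishes at every reference vector. This is an instance of the usual duality for moment problems, with a different form chosen for each input.

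### E.1 The Quadratic Form

Write $\mathbf x'(y)=(\mathbf u_y,\mathbf v_y)$, and give matrices the Frobenius inner product. Let $\mathcal V$ be the span of the matrices $\mathbf u_y\mathbf v_y^T$, so that $\dim\mathcal V\le M$.

For a given input, let $Z$ be the component of the unit matrix $\mathbf x_1\mathbf x_2^T$ orthogonal to $\mathcal V$. (Here and below, a unit matrix is one of Frobenius norm 1.) Put $\sigma=\|Z\|$ and $z=\sigma^2\in[0,1]$.

Ky Fan's maximum principle [10] states that the trace of a positive semidefinite matrix over a subspace of dimension at most $M$ is at most the sum of its $M$ largest eigenvalues. It gives $\langle1-z\rangle\le\mu_1+\dots+\mu_M$, that is,

$$
\langle z\rangle\ge\tau(M).\tag{20}
$$

**Lemma 2.** *For every input and every $n\ge2$,*

$$
\Gamma\equiv\frac{n+1}2f-z\ \ge\ \frac{z(1-z)}4 .
$$

*Proof.* The case $z=0$ is trivial, so let $\hat Z=Z/\sigma$. Let $\mathbf m=(\bar{\mathbf u},\bar{\mathbf v})=\sum_yp_y\mathbf x'(y)$ and $V=\sum_yp_y\|\mathbf x'(y)-\mathbf m\|^2$. Then (1) reads $f=\|\mathbf x-\mathbf m\|^2+V/n$.

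Now $\mathbf u_y^T\hat Z\mathbf v_y=0$ for all $y$, and $\hat Z$ has operator norm at most 1. Therefore

$$
|\bar{\mathbf u}^T\hat Z\bar{\mathbf v}|=\Big|\sum_yp_y(\mathbf u_y-\bar{\mathbf u})^T\hat Z(\mathbf v_y-\bar{\mathbf v})\Big|\le\frac V2 .
$$

With $t=\min(\sigma,1/n)\le\frac12$, this gives $f\ge\|\mathbf x-\mathbf m\|^2+2t\,\bar{\mathbf u}^T\hat Z\bar{\mathbf v}$.

Write $\bar{\mathbf u}=U\hat{\mathbf u}$ and $\bar{\mathbf v}=W\hat{\mathbf v}$, where $\hat{\mathbf u},\hat{\mathbf v}$ are unit vectors, and put

$$
c_1=\hat{\mathbf u}\cdot\mathbf x_1,\quad c_2=\hat{\mathbf v}\cdot\mathbf x_2,\quad c=c_1c_2,\quad\kappa=\hat{\mathbf u}^T\hat Z\hat{\mathbf v},\quad k=t\kappa .
$$

Minimise over all real $U,W$, and then use $c_1^2+c_2^2\le1+c^2$, to obtain

$$
\begin{aligned}
f&\ge2-2Uc_1-2Wc_2+U^2+W^2+2kUW\\
&\ge2-\frac{c_1^2+c_2^2-2kc}{1-k^2}\ \ge\ 1-\frac{(c-k)^2}{1-k^2}.
\end{aligned}
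$$

The number $c$ is the inner product of the unit matrices $\mathbf x_1\mathbf x_2^T$ and $\hat{\mathbf u}\hat{\mathbf v}^T$. Their components along $\hat Z$ are $\sigma$ and $\kappa$. Hence

$$
|c-k|\le(\sigma-t)|\kappa|+\sqrt{1-z}\,\sqrt{1-\kappa^2}.
$$

By the Cauchy–Schwarz inequality,

$$
(c-k)^2\le\Big(\frac{(\sigma-t)^2}{1-t^2}+1-z\Big)\Big((1-t^2)\kappa^2+1-\kappa^2\Big).
$$

The last factor equals $1-k^2$, so

$$
f\ge z-\frac{(\sigma-t)^2}{1-t^2}.
$$

If $\sigma\le1/n$, then $f\ge z$, and so $\Gamma\ge z/2$. If $\sigma>1/n$, then $f\ge z-(n\sigma-1)^2/(n^2-1)$, and so

$$
\Gamma\ge\frac{(1-\sigma)\big((2n-1)\sigma-1\big)}{2(n-1)}\ge\frac{\sigma(1-\sigma)}2\ge\frac{z(1-z)}4 .\qquad\square
$$

### E.2 Proof of Theorem 2

By the definition of $\gamma$,

$$
\gamma=\langle\Gamma\rangle+\big(\langle z\rangle-\tau(M)\big).
$$

Both terms are non-negative, by lemma 2 and (20). This proves (a).

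For (b), let $B=\{\mathbf x:z\le\frac12\}$. Lemma 2 gives $\min(z,1-z)\le8\Gamma$. Hence $|\Pr(\mathbf x\notin B)-\langle z\rangle|\le8\langle\Gamma\rangle$, which gives the stated bound on $\Pr(\mathbf x\notin B)$.

If $\mathbf x\in B$, then (1) gives

$$
\sum_yp_y\|\mathbf x-\mathbf x'(y)\|^2\le nf\le2(z+\Gamma)\le18\,\Gamma .
$$

If $\mathbf x\notin B$, use (9), (10) and lemma 1 with $s=2$ and $r=1$. None of these requires independence. Equation (9) gives $\Delta=(\frac{n+1}2f-1)/\beta\le\Gamma$.

Consider a node with $b(\mathbf w_y)>0$. Both $\mathbf u_y$ and $\mathbf v_y$ are non-zero, so $g$ is the squared inner product of $\mathbf x_1\mathbf x_2^T$ with a unit matrix in $\mathcal V$. Thus $g\le1-z\le8\Gamma$. A node with $b(\mathbf w_y)=0$ makes a non-negative contribution to (10). Hence $A\le2\Delta+C\Gamma\le C\Gamma$, and

$$
\sum_yp_y\min_i\|\mathbf x'(y)-\beta\,\mathbf x_{\{i\}}\|^2=\beta^2\sum_yp_yd_y^2\le4A\le C\Gamma .
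$$

Averaging the 2 cases, and using $\langle\Gamma\rangle\le\gamma$, gives (6).

For (c), the possible values of $\mathbf x_1\otimes\mathbf x_2$ are orthonormal, so the non-zero $\mu_k$ are the probabilities of the pairs. Give each of the $M-K_1-K_2$ most probable pairs its own node, with reference vector $\mathbf x$ and firing probability 1. These inputs have $f=0$. Encode every other input with the $r=1$ modular network, for which $f=2/(n+1)$ by (9). This gives the upper bound in (7). $\square$
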